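# A Short Complexity Proof for the Analytic Center Cutting Plane Method in Semidefinite Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma$ be a convex set of $m\times m$ symmetric matrices that lies between $0$ and $I$, contains a Frobenius ball of radius $\epsilon$, and is given by a separation oracle. Sun, Toh and Zhao proved that their analytic center cutting plane method finds a point of $\Gamma$ in $O^*(m^3/\epsilon^2)$ Newton steps. We give a short, self-contained proof of this theorem, for the same method with the same parameters. One trace identity controls both the restart after a cut and the Newton steps. One induction, which compares two determinants, bounds the number of cuts. Exact analytic centers and primal–dual variables are not needed. In exact arithmetic, the method uses at most $3m^2(m+1)\epsilon^{-2}\ln(2/\epsilon)$ cuts, each followed by one restart and at most four Newton steps.

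**Keywords:** Analytic center, cutting plane methods, semidefinite feasibility, complexity.

**AMS subject classification:** 65K05, 90C22, 90C25

## 1 Introduction

### 1.1 Motivation

Let $\mathcal S^m$ denote the space of real symmetric $m\times m$ matrices. In the semidefinite feasibility problem one seeks a point of a convex body $\Gamma$ of positive semidefinite matrices. The body is accessible through an oracle, which either accepts a trial point $\hat Y$ or produces a nonzero $A\in\mathcal S^m$ with $A\bullet Y\le A\bullet\hat Y$ for all $Y\in\Gamma$. The method of Sun, Toh and Zhao [12] keeps all these cuts and queries an approximate minimizer of their logarithmic barrier. Their main result [12, Theorem 5.5] bounds the total number of Newton steps by $O^*(m^3/\epsilon^2)$ under Assumptions A1–A3 below, where $O^*$ suppresses a logarithmic factor. Our purpose is to prove this result more simply.

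The analysis in [12] descends from that of Goffin, Luo and Ye [4] for polyhedra, which draws on Ye [14] and Nesterov [7]. Goffin and Vial [5] survey the subject, and the notes [2] give a compact proof for polyhedra and exact centers. There are extensions to multiple cuts [13], deep cuts [3], semidefinite cuts [11] and conic cuts [1].

The proof in [12] measures progress at exact analytic centers, although the method only visits approximate ones. It therefore needs a bound on the distance between the two, which it takes from [9]. It also relies on a product inequality from [14] and a summation estimate from [7], whose proofs it omits. The Newton steps and the restart are treated by two separate primal–dual computations.

Our proof differs in two respects.

- To count cuts, we prove by induction an upper bound on the product of the slacks that holds at *every* interior point of the working set (Lemma 5.2). The induction step uses the bound at the point actually queried, and the conclusion uses it at the center of the ball in $\Gamma$. This removes the exact centers, the distance estimate, and the summation and averaging over iterations.
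- To count Newton steps, we estimate the error in linearizing the gradient, using the local norm at the *end* of a step (Lemma 3.1). Quadratic convergence and the restart estimate both follow directly, with no auxiliary variables to update or keep positive.

Several ingredients are borrowed. Comparing the product of the slacks with its value at the center of the ball is the strategy of [4]. The operators $\mathcal B_k$ of Section 5, and the use of their determinant and trace, come from [7] and [4]. Lemma 5.1 plays the role of Ye's product inequality [14], and its proof is the standard growth estimate for self-concordant functions [8, Section 4.1]. The restart point is that of [12], which follows [6, 14], and Theorems 3.2 and 4.1 reprove results of [12]. Potentials that combine a barrier with a log-determinant also occur in methods of volumetric type, recently in [10]. There the determinant helps to select the query point, whereas here it appears only in the analysis.

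Our contribution is the shorter argument, and the order of the bound is unchanged. No result from the references is assumed in the proofs.

### 1.2 Notations and Assumptions

For symmetric matrices we write $A\bullet Y=\operatorname{tr}(AY)$ and $\|A\|_F=(A\bullet A)^{1/2}$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. We use freely that the spectral norm satisfies $\|M\|_2\le\|M\|_F$ and $\|MWM\|_F\le\|M\|_2^2\|W\|_F$.

Put $n=\dim\mathcal S^m=m(m+1)/2$. Gradients are elements of $\mathcal S^m$, and Hessians are self-adjoint operators on $\mathcal S^m$. The identity operator is $\mathcal I$, and $A\otimes A$ is the rank-one operator $W\mapsto(A\bullet W)A$.

Arithmetic is exact, and the assumptions throughout are those of [12].

**A1:** The set $\Gamma\subset\mathcal S^m$ is convex.

**A2:** For some $\epsilon>0$ and some $Y^\epsilon$, the ball $\{Y\in\mathcal S^m:\|Y-Y^\epsilon\|_F\le\epsilon\}$ lies in $\Gamma$.

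**A3:** Every $Y\in\Gamma$ satisfies $0\preceq Y\preceq I$.

Since $Y^\epsilon\pm\epsilon vv^T\in\Gamma$ for every unit vector $v$, we have
$$\epsilon I\preceq Y^\epsilon\preceq(1-\epsilon)I,\qquad\text{and in particular }\ \epsilon\le 1/2. \tag{1.1}$$

Section 2 states the method. Section 3 treats Newton steps, Section 4 treats the restart, and Section 5 counts the cuts and proves the main result, Theorem 5.3.

## 2 The analytic center cutting plane method

Suppose that the queries $Y_0,\dots,Y_{k-1}$ have produced cuts $A_1,\dots,A_k$, scaled so that $\|A_i\|_F=1$. Collect all the slacks in one block diagonal matrix:
$$s_i(Y)=A_i\bullet(Y_{i-1}-Y),\qquad S_k(Y)=\operatorname{Diag}\bigl(Y,\ I-Y,\ s_1(Y),\dots,s_k(Y)\bigr).$$
The *working set* $\Omega_k=\{Y:S_k(Y)\succeq0\}$ contains $\Gamma$. On its interior $\Omega_k^\circ=\{Y:S_k(Y)\succ0\}$, define the *product of the slacks* and the *potential function* by
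$$P_k(Y)=\det S_k(Y),\qquad \phi_k(Y)=-\ln P_k(Y).$$

Fix $Y\in\Omega_k^\circ$. Since $S_k$ is affine and injective, the map
$$L(W)=S_k(Y)^{-1/2}\,[S_k(Y+W)-S_k(Y)]\,S_k(Y)^{-1/2}$$
is linear and injective. We have $Y+W\in\Omega_k^\circ$ exactly when $I+L(W)\succ0$, and in that case
$$\phi_k(Y+W)=\phi_k(Y)-\ln\det\bigl(I+L(W)\bigr). \tag{2.1}$$
Expanding to second order gives
$$\nabla\phi_k(Y)\bullet W=-\operatorname{tr}L(W),\qquad [\nabla^2\phi_k(Y)D]\bullet W=L(D)\bullet L(W). \tag{2.2}$$
The *local norm* and the *Newton decrement* at $Y$ are
$$\|W\|_Y=\bigl(W\bullet\nabla^2\phi_k(Y)W\bigr)^{1/2}=\|L(W)\|_F,\qquad \delta_k(Y)=\max_{W\ne0}\frac{|\nabla\phi_k(Y)\bullet W|}{\|W\|_Y}.$$
The notation $\|\cdot\|_Y$ will always refer to $\phi_k$, never to $\phi_{k+1}$. A point $Y\in\Omega_k^\circ$ is an *approximate center* of $\Omega_k$ if $\delta_k(Y)\le1/15$.

**The method of Sun, Toh and Zhao**

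**Step 0.** Start with $k=0$ and $Y_0=I/2$.

**Step 1.** Query $Y_k$, and stop if $Y_k\in\Gamma$. Otherwise use the returned cut $A_{k+1}$ to form $\Omega_{k+1}$.

**Step 2 (restart).** With $H=\nabla^2\phi_k(Y_k)$ and $r=(A_{k+1}\bullet H^{-1}A_{k+1})^{1/2}$, set
$$Y=Y_k-\frac{H^{-1}A_{k+1}}{\sqrt2\,r}.$$

**Step 3.** Apply Newton steps $Y\leftarrow Y-[\nabla^2\phi_{k+1}(Y)]^{-1}\nabla\phi_{k+1}(Y)$ until $Y$ is an approximate center of $\Omega_{k+1}$. Call this point $Y_{k+1}$, increase $k$ by one, and return to Step 1.

The point $Y_0$ is an approximate center of $\Omega_0$, because $\nabla\phi_0(Y)=(I-Y)^{-1}-Y^{-1}$ vanishes there.

**Remark.** The definition of an approximate center in [12] is equivalent to ours. It asks for a matrix $M=\operatorname{Diag}(Z,V,x_1,\dots,x_k)\succ0$ with $\sum_i x_iA_i-Z+V=0$ such that $\tilde M=S_k(Y)^{1/2}MS_k(Y)^{1/2}$ satisfies $\|\tilde M-I\|_F\le1/15$. The linear equation says that $\tilde M$ is orthogonal to the range of $L$. Subject to it, the least value of $\|\tilde M-I\|_F$ is the length of the projection of $I$ onto that range, which is $\delta_k(Y)$ by (2.2). Positivity of $M$ is automatic when $\|\tilde M-I\|_F<1$.

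## 3 The Newton procedure

The following estimate applies to any short step, whether or not it is a Newton step.

**Lemma 3.1** *Let $Y\in\Omega_k^\circ$, $\|D\|_Y<1$ and $Y_+=Y+D$. Then $Y_+\in\Omega_k^\circ$, and the residual*
$$R=\nabla\phi_k(Y_+)-\nabla\phi_k(Y)-\nabla^2\phi_k(Y)D$$
*satisfies $|R\bullet W|\le\|D\|_Y^2\,\|W\|_{Y_+}$ for all $W\in\mathcal S^m$. Moreover, $\|W\|_Y\le2\|W\|_{Y_+}$.*

**Proof.** Put $E=L(D)$. Then $\|E\|_F<1$, so $0\prec I+E\prec2I$ and $Y_+\in\Omega_k^\circ$. Define the symmetric matrix $F$ by
$$L(W)=(I+E)^{1/2}F(I+E)^{1/2}.$$
By (2.1), $\phi_k(Y_++tW)=\phi_k(Y_+)-\ln\det(I+tF)$ for small $t$. Hence
$$\nabla\phi_k(Y_+)\bullet W=-\operatorname{tr}F,\qquad\|W\|_{Y_+}=\|F\|_F.$$
In particular, $\|W\|_Y=\|L(W)\|_F\le2\|W\|_{Y_+}$. Finally, (2.2) gives
$$R\bullet W=-\operatorname{tr}F+\operatorname{tr}[(I-E)L(W)]=-\operatorname{tr}F+\operatorname{tr}[(I-E^2)F]=-\operatorname{tr}(E^2F),$$
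and $|\operatorname{tr}(E^2F)|\le\|E\|_F^2\|F\|_F$. $\square$

**Theorem 3.2** *If $Y\in\Omega_k^\circ$ and $\delta_k(Y)<1$, then a Newton step for $\phi_k$ leads to a point $Y_+\in\Omega_k^\circ$ with $\delta_k(Y_+)\le\delta_k(Y)^2$.*

**Proof.** Apply Lemma 3.1 to $D=-[\nabla^2\phi_k(Y)]^{-1}\nabla\phi_k(Y)$. For this step, $\|D\|_Y=\delta_k(Y)$ and $R=\nabla\phi_k(Y_+)$. $\square$

## 4 The starting point in $\Omega_{k+1}$

The same lemma shows that Step 2 lands in the region of quadratic convergence. The reason is that, to first order, the restart cancels half of the gradient of the new barrier term.

**Theorem 4.1** *Let $Y_k$ be an approximate center of $\Omega_k$. Then the point $Y$ of Step 2 lies in $\Omega_{k+1}^\circ$ and satisfies $\delta_{k+1}(Y)^2<2/3$. Step 3 stays in $\Omega_{k+1}^\circ$ and ends after at most four Newton steps.*

**Proof.** Write $A=A_{k+1}$, $D=Y-Y_k$ and $s=s_{k+1}(Y)$. The formula in Step 2 gives
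$$\|D\|_{Y_k}^2=\tfrac12,\qquad s=\frac r{\sqrt2}>0,\qquad HD=-\frac A{2s}.$$
Thus $Y\in\Omega_{k+1}^\circ$ by Lemma 3.1, applied at $Y_k$. Let $R$ be the residual in that lemma. Since $\phi_{k+1}=\phi_k-\ln s_{k+1}$,
$$\nabla\phi_{k+1}(Y)=\nabla\phi_k(Y)+\frac As=R+\nabla\phi_k(Y_k)+\frac A{2s}.$$
Given $W$, put $p=\|W\|_Y$ and $q=|A\bullet W|/s$, so that $W\bullet\nabla^2\phi_{k+1}(Y)W=p^2+q^2$. The two bounds of Lemma 3.1 yield
$$|\nabla\phi_{k+1}(Y)\bullet W|\le\frac p2+\frac{2p}{15}+\frac q2=\frac{19}{30}\,p+\frac12\,q .$$
By the Cauchy–Schwarz inequality, $\delta_{k+1}(Y)^2\le(19/30)^2+1/4<2/3$. By Theorem 3.2, the Newton iterates remain in $\Omega_{k+1}^\circ$, and four steps bring the decrement below $(2/3)^8<1/15$. $\square$

## 5 Product of the slacks and complexity

At $Y^\epsilon$, each cut multiplies $P_k$ by at least $\epsilon$. We shall show that, on the other hand, $P_k$ is everywhere at most $(\epsilon/2)^k$ times a factor that grows only polynomially in $k$. The first step is to see that $P_k$ decays away from an approximate center.

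**Lemma 5.1** *If $Y$ is an approximate center of $\Omega_k$, then*
$$\|X-Y\|_Y\,P_k(X)\le P_k(Y)\qquad\text{for all }X\in\Omega_k^\circ.$$

**Proof.** Write $X=Y+\tau W$ with $\|W\|_Y=1$ and $\tau\ge0$. The eigenvalues $\lambda_j$ of $L(W)$ satisfy $\sum_j\lambda_j^2=1$. By (2.1), the function $f(t)=\phi_k(Y+tW)-\phi_k(Y)$ on $[0,\tau]$ has
$$f(0)=0,\qquad f'(0)\ge-\frac1{15},\qquad f''(t)=\sum_j\frac{\lambda_j^2}{(1+t\lambda_j)^2}\ge\frac1{(1+t)^2}.$$
Two integrations give $f(\tau)\ge\frac{14}{15}\tau-\ln(1+\tau)$. Applying $u\le e^{u-1}$ to $u=3\tau/5$ and to $u=(1+\tau)/3$, we obtain
$$\tau\,\frac{P_k(X)}{P_k(Y)}=\tau e^{-f(\tau)}\le5\cdot\frac{3\tau}5\cdot\frac{1+\tau}3\cdot e^{-14\tau/15}\le5e^{-5/3}<1.\qquad\square$$

Next we bound the Hessian below by an operator that does not depend on the point. Following [7, 4], put
$$\mathcal B_k=\mathcal I+\frac1m\sum_{i=1}^kA_i\otimes A_i .$$
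Let $Y\in\Omega_k^\circ$. Both $Y$ and $Y_{i-1}$ lie between $0$ and $I$, so $0<s_i(Y)\le\|Y_{i-1}-Y\|_F\le\sqrt m$. Also $\|Y^{-1/2}WY^{-1/2}\|_F\ge\|W\|_F$, because $Y\preceq I$. Dropping the second diagonal block of $L(W)$, we get
$$\|W\|_Y^2\ge\|Y^{-1/2}WY^{-1/2}\|_F^2+\sum_{i=1}^k\frac{(A_i\bullet W)^2}{s_i(Y)^2}\ge W\bullet\mathcal B_kW. \tag{5.1}$$

**Lemma 5.2** *Suppose that $k$ cuts have been made, each at an approximate center. Then*
$$P_k(X)\le\Bigl(\frac\epsilon2\Bigr)^k(\det\mathcal B_k)^{m/\epsilon^2}\qquad\text{for all }X\in\Omega_k^\circ. \tag{5.2}$$

**Proof.** For $k=0$ this says $\det X\,\det(I-X)\le1$, which is clear. Assume (5.2) for $k$, and put $A=A_{k+1}$ and $\rho=(A\bullet\mathcal B_k^{-1}A)^{1/2}$. For $X\in\Omega_{k+1}^\circ$, the Cauchy–Schwarz inequality, (5.1) and Lemma 5.1 give
$$P_{k+1}(X)=[A\bullet(Y_k-X)]\,P_k(X)\le\rho\,\|X-Y_k\|_{Y_k}\,P_k(X)\le\rho\,P_k(Y_k).$$
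Since $m/\epsilon^2\ge1$, Bernoulli's inequality and the formula for the determinant of a rank-one update give
$$\frac{2\rho}\epsilon\le1+\frac{\rho^2}{\epsilon^2}\le\Bigl(1+\frac{\rho^2}m\Bigr)^{m/\epsilon^2}=\Bigl(\frac{\det\mathcal B_{k+1}}{\det\mathcal B_k}\Bigr)^{m/\epsilon^2}.$$
Multiplying this bound on $\rho$ by the bound (5.2) on $P_k(Y_k)$ proves (5.2) for $k+1$. $\square$

It remains to evaluate (5.2) at the center of the ball.

**Theorem 5.3** *Under Assumptions A1–A3, the method of Section 2 finds a point of $\Gamma$ after at most*
$$\frac{3m^2(m+1)}{\epsilon^2}\,\ln\frac2\epsilon$$
*cuts. Each cut is followed by one restart and at most four Newton steps, and all iterates are positive definite. In particular, the total number of Newton steps is $O^*(m^3/\epsilon^2)$.*

**Proof.** By Theorem 4.1 and induction, the method is well defined, its iterates are positive definite, each $Y_k$ is an approximate center, and each cut costs at most four Newton steps.

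Suppose that $k$ cuts have been made. The point $Y^\epsilon+\epsilon A_i$ belongs to $\Gamma$, so it satisfies the $i$th cut, which means that $s_i(Y^\epsilon)\ge\epsilon$. Together with (1.1), this gives $S_k(Y^\epsilon)\succeq\epsilon I$. Moreover $\operatorname{tr}\mathcal B_k=n+k/m$, so $\det\mathcal B_k\le(1+k/(mn))^n$ by the arithmetic–geometric mean inequality. With $N=mn/\epsilon^2$, Lemma 5.2 yields
$$\epsilon^{k+2m}\le P_k(Y^\epsilon)\le\Bigl(\frac\epsilon2\Bigr)^k\Bigl(1+\frac k{mn}\Bigr)^N. \tag{5.3}$$
To solve for $k$, note that $\epsilon\le1/2$ implies $2m\le N/2$ and
$$1+\frac k{mn}\le\frac4{\epsilon^2}\Bigl(1+\frac k{4N}\Bigr)\le\frac4{\epsilon^2}\,e^{k/(4N)}.$$
Taking logarithms in (5.3), we find
$$k\ln2\le2m\ln\frac1\epsilon+2N\ln\frac2\epsilon+\frac k4\le\frac52N\ln\frac2\epsilon+\frac k4 .$$
Since $\ln2>2/3$, it follows that $k\le6N\ln(2/\epsilon)$, which is the stated bound. The method therefore stops, and it can stop only at a point of $\Gamma$. $\square$

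**Remarks.** The factor $\ln(2/\epsilon)$ corresponds to the factor $\ln(k/m^3)$ that is absorbed into $O^*$ in the proof of [12, Theorem 5.5]. The bound on the number of cuts does not depend on how the approximate centers are computed. It therefore also holds if Step 3 always takes four Newton steps or uses a stricter stopping test.

## Conclusions

Under Assumptions A1–A3, we have proved the complexity theorem of Sun, Toh and Zhao with explicit constants, keeping their restart point, their tolerance $1/15$ and their four Newton steps per cut. The cost of a cut comes from the identity $R\bullet W=-\operatorname{tr}(E^2F)$, and the number of cuts comes from the pointwise bound (5.2). We have treated one central cut per iteration. It would be of interest to see whether the same two devices shorten the analyses for multiple, deep and conic cuts.
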